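# Can Pair Swapping be Differentially Private? Stir Twice, Better Thrice

Claude

*Autonomous unpublished manuscript*

## Abstract

Traditional data swapping exchanges values between disjoint pairs of records. The swapping method which Bailie, Gong and Meng proved to be differentially private (DP), subject to its invariants, uses arbitrary derangements instead. This paper asks how many independent passes of pair swapping are needed to recover their guarantee. We study a data-independent pairing rule with a fixed per-pass swap rate of at most 1/3, and its worst-case pure DP budget over data universes whose strata have at most $b$ records. One pass has no finite budget when $b\ge3$. Two passes have budget $(2+o(1))\ln b$, for which we give a closed-form upper bound that is valid for every $b\geq 2$ and sharp up to an additive $o(1)$. Three passes have budget $\ln b+O(\ln\ln b)$. To first order, this is optimal among data-independent permutation schemes which leave a constant fraction of records in place. The two-pass guarantee is also fragile: a fixed preference for partners from the same region can make the budget linear in $b$.

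**Keywords:** Differential Privacy, Data Swapping, Invariants, Random Involutions, Statistical Disclosure Control.

## 1 Connecting Pair Swapping with Permutation Swapping

### 1.1 The gap between a swap and a permutation

Data swapping [Dalenius and Reiss, 1982] protected three US Decennial Censuses. In public descriptions of that procedure, a selected household is given a partner and the two trade locations [McKenna, 2018, Ballesteros et al., 2025].

Bailie et al. [2023] showed that a swapping method can satisfy pure DP subject to the statistics it leaves invariant. With swap rate $0<p\le1/2$ and largest stratum size $b$, their *Permutation Algorithm* has budget $\ln[(b+1)(1-p)/p]$. That algorithm deranges the selected records instead of pairing them. As its authors explain, the permitted swaps must be able to reach every dataset in the data universe, and one round of disjoint swaps generally cannot.

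They remark in passing that a permutation can be carried out as a succession of swaps. This suggests a repair which keeps the pairs: run pair swapping again on its own output. Every permutation is a product of two involutions, so two passes reach the whole universe. Reaching a dataset, however, says little about the probability of reaching it. What budget do two passes deliver, and does a third help?

### 1.2 Aims of this paper

Our aim is to answer these two questions. To our knowledge, no privacy budget has previously been derived for repeated passes of disjoint swaps.

The closest work is Bailie et al. [2023] and its successor [Bailie et al., 2025]. The latter adds lower bounds for the Permutation Algorithm and sets out how the 2010 Census procedure differs from it. Zhu et al. [2023] obtain a private variant of swapping by randomizing quasi-identifiers instead of exchanging them. Ballesteros et al. [2025] implement Census-style pair swapping and study its accuracy, noting that it has no formal DP guarantee.

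On the combinatorial side, the factorizations of a permutation into two involutions are well understood [Lugo, 2009, Petersen and Tenner, 2013]. Our Lemma 4.2 is a weighted form of their count. Longer products of random involutions have been studied for their mixing time [Bernstein, 2018]. We need something different, namely a bound on the ratio of the probabilities of *any* two nearby permutations, long before mixing. This is close in spirit to the bounded ratio lemma for maps of high genus [Budzinski and Louf, 2021]. We prove it by the switching method [McKay and Wormald, 1990].

## 2 A Preview of the Results

Let $\epsilon_R(b)$ be the smallest budget which $R$ passes of Algorithm 3.1 satisfy in every universe whose strata have at most $b$ records. No limit is placed on the number of categories.

**A Simplified Main Result.** *Fix a per-pass swap rate $0<p\le1/3$ and let $\theta=p/(1-p)^2$. As $b\to\infty$,*

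$$
\begin{aligned}
\epsilon_1(b)&=\infty,\\
\epsilon_2(b)&=\ln(b^2/\theta)-\ln\ln(b^2/\theta)-1+o(1),\\
\epsilon_R(b)&=\ln b+O(\ln\ln b)\qquad\text{for each fixed }R\ge3.
\end{aligned}
$$

Two passes therefore cost twice the budget of the Permutation Algorithm, to first order. The third pass removes that factor, and no fixed number of further passes improves the leading term. These conclusions persist if the per-pass rate is lowered so that the overall fraction of swapped records stays the same.

The factor two arises because a cycle of length $k$ can be made by two passes in $k$ ways. Cutting one long cycle into several thus saves swaps, and it also multiplies the number of ways of producing the outcome. Each effect contributes nearly a factor of $b$ per record changed. With three passes the second effect almost disappears. We prove that, *whatever the final permutation*, the product of the first two passes most likely had only short cycles.

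**Paper Organization.** Section 3 defines the algorithm and reduces its analysis to a question about permutations. Section 4 treats one, two and three passes. Section 5 discusses other pairing rules and open questions. The longer proofs are in the Appendices.

## 3 Passes, Permutations and Privacy Loss

### 3.1 The Pair Swapping Algorithm

We use the setting of Bailie et al. [2023]. The matching variables divide the records into strata. A stratum of size $n$ is a list $X=[(K_i,L_i)]_{i=1}^n$, where $K_i$ is the swapping value (say, a location) and $L_i$ is the holding value (say, a household's characteristics). A *data universe* $\mathcal D$ consists of all datasets with given multisets of $K$-values and of $L$-values in each stratum.

Let $d_{\rm HamS}$ be the Hamming distance between datasets regarded as multisets. A mechanism is $(\boldsymbol c_{\rm Swap},d_{\rm HamS},\epsilon_{\mathcal D})$-DP if

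$$
P_X(Z)\le \exp[\epsilon_{\mathcal D}\,d_{\rm HamS}(X,X')]\,P_{X'}(Z)
$$

for every universe $\mathcal D$, all $X,X'\in\mathcal D$ and all outputs $Z$.

For $\sigma\in S_n$ write $\sigma(X)=[(K_i,L_{\sigma(i)})]_{i=1}^n$. Permutations are composed from right to left. A *pass* of disjoint swaps is an involution $c$, and $|c|$ denotes its number of pairs. Throughout,

$$
0<p\le\tfrac13,\qquad \theta=\frac{p}{(1-p)^2}\le\tfrac34,\qquad t=\frac{\theta}{n},\qquad \Lambda=\ln\frac nt,\qquad \kappa=\frac{\theta^2}{2}.
$$

Asymptotic statements hold with $p$ fixed.

> **Algorithm 3.1: The Pair Swapping Algorithm with $R$ passes**
>
> Independently in each stratum, repeat the following $R$ times with fresh randomness:
>
> 1. Draw $j\in\{0,\dots,\lfloor n/2\rfloor\}$ with probability proportional to $M(n,j)\,t^j$, where $M(n,j)=n!/[(n-2j)!\,2^j j!]$.
> 2. Choose $j$ disjoint pairs of records uniformly at random and swap each pair.
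>
> Return the contingency table of the resulting dataset.

A pass thus equals $c$ with probability proportional to $t^{|c|}$, which is the monomer–dimer distribution on the complete graph. The ratio of successive probabilities in Step 1 is $t(n-2j)(n-2j-1)/(2j+2)$. It decreases in $j$ and tends to $\theta(1-x)^2/x$ when $2j/n\to x$. Hence the fraction of records swapped in a pass converges in probability to $p$.

Passes $c_1,\dots,c_R$ turn $X$ into $(c_1\cdots c_R)(X)$. Let $\mu_R$ be the law of this product on $S_n$.

### 3.2 From tables to permutations

Let $d(\sigma,\sigma')$ be the number of points at which two permutations differ. For a distribution $\mu$ on $S_n$, define

$$
\epsilon(\mu)=\max_{\sigma\ne\sigma'}\frac{|\ln\mu(\sigma)-\ln\mu(\sigma')|}{d(\sigma,\sigma')},
$$

with $\epsilon(\mu)=\infty$ if $\mu$ vanishes somewhere, and $\epsilon(\mu)=0$ if $n=1$. Call a stratum *all-distinct* if its $K_i$ are distinct and its $L_i$ are distinct. The following reduction is the one underlying the proof of Theorem 5.6 in Bailie et al. [2023].

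**Lemma 3.1.** *Suppose the strata are permuted independently, according to distributions which are fixed within the universe $\mathcal D$.*

*(i) If these distributions are invariant under conjugation, the largest of their values $\epsilon(\mu)$ is a valid budget $\epsilon_{\mathcal D}$.*

*(ii) If an all-distinct stratum, listed in order of its $K$-values, is permuted according to $\mu$, then every valid budget is at least $\epsilon(\mu)$.*

*Proof.* Probabilities multiply and distances add across strata, so consider a single stratum.

(i) Let $d_{\rm HamS}(X,X')=m$. Discard the records common to $X$ and $X'$. The two remaining sets of $m$ records have the same $K$-values and the same $L$-values, as multisets. So $X'$ can be listed as $\rho(X)$, where $\rho$ moves at most $m$ points. By conjugation invariance, the listing does not affect the law of the output table. Now $\sigma(X')=(\rho\sigma)(X)$ and $d(\sigma,\rho\sigma)\le m$. Sum the inequality $\mu(\rho\sigma)\le e^{m\epsilon(\mu)}\mu(\sigma)$ over those $\sigma$ for which $\sigma(X')$ has table $Z$.

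(ii) Tables now correspond one-to-one with permutations. The output $\sigma(X)$ has probability $\mu(\sigma)$ under input $X$ and probability $\mu(\rho^{-1}\sigma)$ under input $\rho(X)$. These inputs are at distance $d(\sigma,\rho^{-1}\sigma)$, and $\sigma,\rho$ are arbitrary. □

In particular, $\epsilon_R(b)$ is the maximum of $\epsilon(\mu_R)$ over $n\le b$.

## 4 How Many Passes Does Privacy Need?

### 4.1 One pass is not enough

The first half of the next Proposition is a version of the orbit obstruction of Bailie et al. [2023, Section 5.2]. The second half shows that the failure is not confined to rare outputs.

**Proposition 4.1.** *Suppose $\mathcal D$ has an all-distinct stratum of size $n\ge3$. No rule which performs a single pass of disjoint swaps, even a data-dependent one, has a finite budget on $\mathcal D$. For Algorithm 3.1 with $R=1$, there are inputs at distance three whose output laws have total variation distance at least $1-3\theta/n$.*

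*Proof.* A finite budget forces all inputs to have the same possible outputs. But no output can be reached from an input which differs from it by a 3-cycle.

Next compare $X$ and $\rho(X)$ for a 3-cycle $\rho$. The output $c(X)$ is possible from $\rho(X)$ only if $\rho^{-1}c$ is an involution, that is, only if $c\rho c=\rho^{-1}$. Then $c$ contains one of the three pairs within the support of $\rho$. Deleting a pair divides the weight of an involution by $t$, so any given pair is present with probability at most $t$. □

### 4.2 Two passes satisfy pure DP at twice the budget

For $\pi\in S_n$, define

$$
\varphi(\pi)=\prod_{C\text{ a cycle of }\pi}\frac{|C|}{t},
$$

where fixed points count as cycles.

**Lemma 4.2.** *We have $\mu_2(\pi)\propto\varphi(\pi)h(\pi)$, where $1\le h\le e^\kappa$ and $h=1$ on $n$-cycles.*

*Proof.* Factorizations $\pi=c_1c_2$ into involutions correspond to involutions $c_1$ satisfying $c_1\pi c_1=\pi^{-1}$. Such a $c_1$ maps each cycle of $\pi$ to itself, or exchanges it with another cycle of the same length.

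In the first case, identify the cycle with $x\mapsto x+1$ on $\mathbb Z_k$. Then $c_1(x)=s-x$ and $c_2(x)=s-1-x$ for one of $k$ values of $s$. These two reflections have $k-1$ pairs in total, and $(k-1)/2$ each when $k$ is odd. In the second case there are again $k$ choices, and each involution has $k$ pairs on the two cycles.

The factorizations with no exchange therefore have total weight $\prod_C|C|t^{|C|-1}=t^n\varphi(\pi)$. Each exchange multiplies this by $kt^{2k}/(kt^{k-1})^2\le t^2$. Summing over sets of exchanges gives $1\le h\le(1+t^2)^{\binom n2}\le e^\kappa$. □

**Theorem 4.3.** *Let $b\ge2$ be the size of the largest stratum. Algorithm 3.1 with $R=2$ is $(\boldsymbol c_{\rm Swap},d_{\rm HamS},\epsilon_{\mathcal D})$-DP with*

$$
\epsilon_{\mathcal D}=E_b:=\ln\frac{b^2}{\theta}-\ln\Big(\ln\frac{b^2}{\theta}-\frac{\theta^2}{2}\Big)-1. \tag{4.1}
$$

*Moreover, $\epsilon_2(b)=E_b-o(1)$ as $b\to\infty$.*

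*Proof.* Fix $2\le n\le b$ and suppose $\pi,\pi'$ differ exactly on a set $S$ of $m>0$ points. The cycles avoiding $S$ are the same for both permutations. Their remaining cycles therefore cover the same $s\le n$ points. Suppose $\pi$ has $u$ remaining cycles, so that $1\le u\le m$.

By the inequality of arithmetic and geometric means, these cycles contribute at most $(s/(ut))^u$ to $\varphi(\pi)$. The remaining cycles of $\pi'$ contribute at least $s/t$ to $\varphi(\pi')$, because $(k/t)(k'/t)\ge(k+k')/t$ when $t\le1/2$. By Lemma 4.2,

$$
\ln\frac{\mu_2(\pi)}{\mu_2(\pi')}\le(u-1)\Lambda-u\ln u+\kappa
=u\Big[\Lambda-\frac{\Lambda-\kappa}{u}-\ln u\Big]\le uE_n .
$$

The last step uses $x/u+\ln u\ge1+\ln x$. Since $\Lambda-\kappa>1$, the quantity $E_n$ is positive and increasing in $n$. Thus $uE_n\le mE_b$, and Lemma 3.1 gives (4.1).

For the lower bound take $n=b$ large and $u=\lceil\Lambda\rceil$. Let $\pi'$ be an $n$-cycle. Form $\pi$ by cutting it into $u$ arcs of length at least $\lfloor n/u\rfloor$ and closing each arc into a cycle. Then $d(\pi,\pi')=u$, and Lemma 4.2 gives

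$$
\epsilon(\mu_2)\ge\Lambda-\frac{\Lambda}{u}-\ln u+\ln\Big(1-\frac un\Big)=E_n-o(1). \tag{4.2}
$$

□

### 4.3 Three passes are optimal to first order

**Theorem 4.4.** *There is a $b_0=b_0(p)$ such that, for every $R\ge3$ and every $b\ge b_0$,*

$$
\epsilon_R(b)\le\ln(b/\theta)+76\ln\ln b+6 .
$$

Appendix A contains the proof, which runs as follows. To compare $\sigma$ with $\sigma\tau$ for a transposition $\tau=(x\;y)$, we add the swap $\tau$ to the third pass. This costs a factor $t$, and it is allowed whenever that pass leaves $x$ and $y$ unpaired. We show that, given $c_1c_2c_3=\sigma$, they are unpaired with at least inverse polylogarithmic probability. It suffices for this that the cycles of $c_1c_2$ have polylogarithmic length.

Long cycles are ruled out by rearranging the third pass so as to split a long cycle and join several short ones. The short cycles may be far away, so the rearrangement must travel through intermediate cycles. This costs nothing, because the factor $|C|$ in $\varphi$ exactly cancels the probability $1/|C|$ of leaving $C$ at a given point.

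A counting argument shows that the leading term cannot be improved.

**Proposition 4.5.** *Fix $\alpha>0$. If a distribution $\mu$ on $S_n$ has at least $2\alpha n$ fixed points in expectation, then $\epsilon(\mu)\ge\ln(\alpha n)-1-o(1)$. In particular, $\epsilon_R(b)\ge\ln b-O(1)$ for fixed $R$.*

*Proof.* With probability at least $\alpha$ there are at least $\alpha n$ fixed points. So for some $f\ge\alpha n$, there are exactly $f$ with probability at least $\alpha/n$. Arranging these $f$ points into one cycle gives $(f-1)!$ permutations at distance $f$. Each permutation arises in this way at most $n/f$ times. Hence

$$
\frac nf\ge\frac\alpha n\,(f-1)!\,e^{-f\epsilon(\mu)},
$$

and $f!\ge(f/e)^f$ gives the first claim.

In one pass, a given point is paired with probability at most $(n-1)t$ times the probability that it is unpaired. It is therefore untouched by $R$ passes with probability at least $(1+\theta)^{-R}$. This gives the second claim. □

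### 4.4 Numerical illustration: the 1940 Census

In the Massachusetts example of Bailie et al. [2023], the largest stratum has $b=264{,}331$ households. Table 4.1 evaluates (4.1) at their swap rates, matching each to the overall two-pass rate $1-(1-p)^2$.

**Table 4.1:** Budgets at $b=264{,}331$.

| Overall swap rate | 1% | 5% | 10% | 50% |
|---|---|---|---|---|
| Per-pass rate $p$ | 0.50% | 2.53% | 5.13% | 29.29% |
| Two passes, by (4.1) | 25.85 | 24.24 | 23.51 | 21.27 |
| Permutation Algorithm | 17.08 | 15.43 | 14.68 | 12.48 |

At these settings (4.1) is within 0.01 of the lower bound (4.2). That lower bound concerns all-distinct strata, so a universe with few categories may have a smaller loss. Theorem 4.4 is asymptotic, and its constants are too large to improve on (4.1) at this value of $b$.

## 5 Discussion

### 5.1 Can two passes be tuned?

A data custodian might hope to avoid the third pass by changing the distribution of the number of swaps in Step 1. At a nontrivial swap rate, this gains at most an additive constant.

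**Proposition 5.1.** *Fix $\alpha>0$. Let $\nu$ be any conjugation-invariant distribution on the involutions of $S_n$ with $\nu\{\alpha n\le2|c|\le(1-\alpha)n\}\ge\alpha$. The law $\mu$ of a product of two independent draws from $\nu$ satisfies*

$$
\epsilon(\mu)\ge2\ln n-\ln\ln n-O_\alpha(1).
$$

The custodian might also favor nearby partners, since geography guided the choice of partners in the Census [Ballesteros et al., 2025]. Even a mild preference can destroy the logarithmic budget.

**Proposition 5.2.** *Divide the $n=6m$ locations of an all-distinct stratum into two regions of equal size, and let $0<\lambda<1$. Draw each pass with probability proportional to the product of the weights of its pairs, where a pair has weight $t$ within a region and $\lambda t$ across regions. Then two independent passes require a budget of at least $(n/6-1)\ln(1/\lambda)$.*

Both Propositions are proved in Appendix B. The second shows that the ability to reach every dataset can be a poor guide to the size of the budget.

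### 5.2 Limitations and open questions

Our guarantees are subject to the swapping invariants and say nothing about what the invariants themselves disclose. Our upper bounds assume data-independent, uniform pairing, so they do not certify the 2010 Census procedure.

We leave two questions open. Can the $O(\ln\ln b)$ term in Theorem 4.4 be replaced by a small constant? And does a third pass also cure the fragility in Proposition 5.2?

## References

J. Bailie, R. Gong, and X.-L. Meng. Can swapping be differentially private? A refreshment stirred, not shaken. Working paper, May 2023.

J. Bailie, R. Gong, and X.-L. Meng. A refreshment stirred, not shaken: Invariant-preserving deployments of differential privacy for the U.S. Decennial Census. arXiv:2501.08449, 2025.

M. Ballesteros, C. Dwork, G. King, C. Olson, and M. Raghavan. Evaluating the impacts of swapping on the US Decennial Census. arXiv:2502.01320, 2025.

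L. Barenboim and M. Elkin. Sublogarithmic distributed MIS algorithm for sparse graphs using Nash-Williams decomposition. *Distributed Computing*, 22, 2010.

M. Bernstein. A random walk on the symmetric group generated by random involutions. arXiv:1606.09588, 2018.

T. Budzinski and B. Louf. Local limits of uniform triangulations in high genus. *Inventiones Mathematicae*, 223, 2021.

T. Dalenius and S. P. Reiss. Data-swapping: A technique for disclosure control. *Journal of Statistical Planning and Inference*, 6, 1982.

M. Lugo. The cycle structure of compositions of random involutions. arXiv:0911.3604, 2009.

B. D. McKay and N. C. Wormald. Uniform generation of random regular graphs of moderate degree. *Journal of Algorithms*, 11, 1990.

L. McKenna. Disclosure avoidance techniques used for the 1970 through 2010 Decennial Censuses of Population and Housing. US Census Bureau working paper, 2018.

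T. K. Petersen and B. E. Tenner. How to write a permutation as a product of involutions (and why you might care). *Integers*, 13, 2013.

K. Zhu, F. Fioretto, P. Van Hentenryck, S. Das, and C. Task. Privacy and bias analysis of disclosure avoidance systems. arXiv:2301.12204, 2023.

## A Proof of Theorem 4.4

Fix $\sigma\in S_n$ with $n$ large. All estimates below are uniform in $\sigma$. For an involution $c$, which represents the third pass, put

$$
\omega(c)=t^{|c|}\varphi(\sigma c),\qquad F(\sigma)=\sum_c\omega(c),\qquad Q(c)=\frac{\omega(c)}{F(\sigma)}.
$$

By Lemma 4.2, $\mu_3(\sigma)$ is proportional to $F(\sigma)$ up to a factor in $[1,e^\kappa]$.

We call the cycles of $\pi=\sigma c$ *loops*. A point $x$ is *free* if $c(x)=x$. Otherwise $c(x)$ is its *partner*. For distinct $x,y$ on one loop, $(x,y]$ denotes the arc $\pi(x),\pi^2(x),\dots,y$.

Adding or deleting the pair $(x\;y)$ replaces $\pi$ by $\pi\circ(x\;y)$. If $x$ and $y$ share a loop, this splits it into $(x,y]$ and $(y,x]$. If not, it joins their loops. Consequently:

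**(P)** Let $x_1,\dots,x_{2j}$ be free points in cyclic order on one loop. Adding the pairs $(x_1\,x_2),\dots,(x_{2j-1}\,x_{2j})$ splits it into $j+1$ loops. These are the arcs $(x_{2i-1},x_{2i}]$ and a *remainder* containing $x_1,x_3,\dots,x_{2j-1}$.

We will use the following double counting principle.

**(S)** Suppose each $c\in\mathcal E$ can be modified in at least $f$ ways into some $c'$ with $\omega(c')\ge g\,\omega(c)$. Suppose each $c'$ arises from at most $\beta$ choices of $c$ and its modification. Then $Q(\mathcal E)\le\beta/(fg)$.

Set

$$
\Delta=9\Lambda,\quad r=\lceil\ln n\rceil,\quad J=\lceil\log_2n\rceil+1,\quad N=rJ,\quad \ell=\lceil\ln^8n\rceil,\quad H=\ln^{19}n .
$$

**Lemma A.1.** *With $Q$-probability $1-o(1)$, for every $v\ge1$, every union of $v$ loops contains fewer than $\Delta v$ pairs of $c$.*

*Proof.* Let $q=\lceil2v\Lambda\rceil$, so that $3q\le\Delta v$. Let $\mathcal E_v$ be the event that some union $U$ of $v$ loops contains at least $3q$ pairs. Fix one such $U$ for each $c\in\mathcal E_v$.

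Delete $q$ of these pairs, which can be done in at least $\binom{3q}{q}\ge3^q$ ways. Then pair the $2q$ released points afresh, as follows. On each resulting loop apply (P) to the released points, omitting one if their number is odd. Finally pair the omitted points arbitrarily. Loops outside $U$ are unaffected.

A loop with $k$ released points yields $\lfloor k/2\rfloor+1$ loops under (P). Each pair of omitted points then reduces the number of loops by at most one. So $U$ ends with at least $\sum k/2=q$ loops. The number of pairs is unchanged, and every loop contributes between $1/t$ and $e^\Lambda$ to $\varphi$. We may therefore take $g=t^{-q}e^{-v\Lambda}$.

To undo the modification, specify the $q$ new pairs and the old pairing of their points. This gives $\beta\le(n/2)^q(2q-1)!!/q!\le n^q$. By (S),

$$
Q(\mathcal E_v)\le(\theta/3)^qe^{v\Lambda}\le e^{-v\Lambda}.
$$

Now sum over $v$. □

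**Lemma A.2.** *With $Q$-probability at least $1-1/n$, for every $k$, every loop of length $k$ has fewer than $25\sqrt{rk}$ free points.*

*Proof.* Fix $k$ and suppose a loop of length $k$ has at least $u=\lceil25\sqrt{rk}\,\rceil$ free points. Then $k\ge u$, which forces $k\ge625r$ and $u\ge2r$.

Apply (P) to $2r$ of these points, in at least $(u/(2r))^{2r}$ ways. This adds $r$ pairs and $r$ loops, so the powers of $t$ cancel and we may take $g=1/n$. To undo it, specify the remainder loop and $r$ of its at most $k$ points. Hence $\beta\le n(ek/r)^r$. By (S), the event has probability at most

$$
n^2\Big(\frac{4erk}{u^2}\Big)^r\le n^2\Big(\frac{4e}{625}\Big)^r\le n^2e^{-4r}\le n^{-2}.
$$

Now sum over $k$. □

Call $c$ *good* if it satisfies the conclusions of both Lemmas. Call a loop *long* if its length exceeds $\ell$, and *short* otherwise.

A *route of depth $j\ge1$* from a long loop $A$ is a sequence of points $x^0,y^1,x^1,\dots,x^{j-1},y^j$ such that:

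- $x^0\in A$, and $y^a=c(x^{a-1})$ for $1\le a\le j$;
- $y^a$ and $x^a$ lie on a common long loop $B^a$ for $1\le a<j$;
- $y^j$ lies on a short loop $B^j$.

Its *weight* is $\prod_{a=1}^{j-1}|B^a|^{-1}$.

A *fan* from $A$ is a set of $r$ routes from $A$, of a common depth $j\le J$, for which $A$ and the $rj$ loops $B^a_i$ are all distinct. Its weight is the product of the weights of its routes. The next two Lemmas show that a very long loop forces a large total weight of fans, while the expected total weight is small.

**Lemma A.3.** *For large $n$, if $c$ is good and $A$ is long, the fans from $A$ have total weight at least $\frac12(|A|/N)^r$.*

*Proof.* We first assign levels to the loops by a standard peeling of sparse graphs [cf. Barenboim and Elkin, 2010]. Let $V_0$ be the set of all loops. Let $V_{a+1}$ consist of the loops in $V_a$ having more than $4\Delta$ points with a partner on a loop in $V_a$.

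Since $c$ is good, $4\Delta|V_{a+1}|\le2\Delta|V_a|$. Hence $V_J$ is empty. The *level* of a loop is the largest $a\in\{0,\dots,J-1\}$ for which it belongs to $V_a$. Each loop has at most $4\Delta$ points whose partner lies at the same or a higher level.

Run $N$ independent walks from $A$, one after another. A step picks a uniform point $x$ of the current loop and moves to the loop containing $c(x)$. A walk stops on reaching a short loop, or after $J$ steps. Call a step *bad* if $x$ is free, if the level fails to decrease, or if the new loop has already been visited by any walk.

Every step leaves a long loop. At most $NJ$ other loops have been visited before it, and each shares fewer than $2\Delta$ pairs with the current loop. So the probability that some step is bad is at most

$$
NJ\Big(25\sqrt{r/\ell}+\frac{4\Delta}{\ell}+\frac{2\Delta NJ}{\ell}\Big)=O\big((\ln n)^{-1/2}\big)\le\frac12 .
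$$

If no step is bad, then levels strictly decrease, so every walk ends on a short loop in fewer than $J$ steps. Among the $N=rJ$ walks, some $r$ have the same depth, and they form a fan.

On the other hand, a given walk follows a given route with probability equal to its weight divided by $|A|$. A given fan of weight $W$ therefore appears among the walks with probability at most $N^rW/|A|^r$. Summing over fans completes the proof. □

**Lemma A.4.** *The $Q$-expectation of the total weight of all fans is at most $n^2rJ(e\ell^2)^r$.*

*Proof.* Take $c$ and a fan from $A$ of depth $j$ and weight $W$. Index its routes by $i\in\mathbb Z_r$ so that $x^0_1,\dots,x^0_r$ are in cyclic order on $A$. For $a=1,\dots,j$ in turn, replace the $r$ pairs $(x_i^{a-1}\;y_i^a)$ by the $r$ pairs $(x_{i+1}^{a-1}\;y_i^a)$. Call the final involution $c'$.

We claim that, just before stage $a$, the points $x_1^{a-1},\dots,x_r^{a-1}$ are in cyclic order on one loop, and the loops $B_i^{a'}$ with $a'\ge a$ are untouched. This holds for $a=1$. Stage $a$ changes $\pi$ only through

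$$
\pi_{\rm new}(x_{i+1}^{a-1})=\pi_{\rm old}(x_i^{a-1}),\qquad \pi_{\rm new}(y_i^a)=\pi_{\rm old}(y_{i+1}^a).
$$

The first change cuts the common loop into the $r$ arcs $(x_i^{a-1},x_{i+1}^{a-1}]$. The second joins $B_1^a,\dots,B_r^a$ into a single loop. This loop traverses each $B_i^a$, finishing at $y_i^a$, and then enters $B_{i+1}^a$.

If $a<j$, then $x_i^a\ne y_i^a$, because their original partners lie on different loops. The cyclic order on the joined loop is therefore $x_1^a,y_1^a,x_2^a,y_2^a,\dots$, which proves the claim for $a+1$. The next stage cuts this loop into the loops $\tilde B_i^a=(x_i^a,x_{i+1}^a]$. Note that $\tilde B_i^a$ contains both $y_i^a$ and $x_{i+1}^a$.

Altogether, passing from $c$ to $c'$ has three effects:

- $A$ is split into $r$ loops;
- for $1\le a<j$, the $r$ loops $B_i^a$ are replaced by the $r$ loops $\tilde B_i^a$;
- the $r$ short loops $B_i^j$ are joined into one loop $\tilde B$, of length at most $r\ell$.

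The numbers of pairs and of loops are unchanged. Put $\tilde W=\prod_{a=1}^{j-1}\prod_i|\tilde B_i^a|^{-1}$. The intermediate loop lengths cancel in both $\omega(c)W$ and $\omega(c')\tilde W$. Hence

$$
\omega(c)\,W\le|A|\prod_i|B_i^j|\cdot\omega(c')\,\tilde W\le n\ell^r\,\omega(c')\,\tilde W. \tag{A.1}
$$

Now fix $c'$ and sum $\tilde W$ over all involutions $c$ and fans which lead to it. There are at most $J$ choices of $j$ and $n$ choices of $\tilde B$. There are at most $r\binom{r\ell}{r}\le r(e\ell)^r$ choices of the cyclically ordered points $y_1^j,\dots,y_r^j$ on $\tilde B$.

For $a=j-1,\dots,1$ in turn, the point $x_{i+1}^a=c'(y_i^{a+1})$ is determined, and so is its loop $\tilde B_i^a$. There are then at most $|\tilde B_i^a|$ choices of $y_i^a$, which cancels the corresponding factor of $\tilde W$. Finally $x_{i+1}^0=c'(y_i^1)$.

These points determine both the fan and $c$. Thus the sum of $\tilde W$ is at most $Jnr(e\ell)^r$. Summing (A.1) and dividing by $F(\sigma)$ gives the result. □

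*Proof of Theorem 4.4.* By Lemmas A.3 and A.4 and Markov's inequality,

$$
Q(c\text{ is good and has a loop longer than }H)\le2n^2rJ\Big(\frac{eN\ell^2}{H}\Big)^r=o(1),
$$

since $N\ell^2=O(\ln^{18}n)$ and $r\ge\ln n$. With Lemmas A.1 and A.2, it follows that for large $n$ all loops have length at most $H$ with probability at least $1/2$.

Let $G(S,k)$ be the event that all points of $S$ are free and all loops have length at most $k$. We claim that, for $x\notin S$ and $k\ge1$,

$$
Q\big(G(S,k)\big)\le4k^2\,Q\big(G(S\cup\{x\},2k)\big). \tag{A.2}
$$

Map $c\in G(S,k)$ to $c'\in G(S\cup\{x\},2k)$ by deleting the pair at $x$, if there is one. There are three cases.

1. If $x$ is free, then $c'=c$.
2. If the deletion joins loops of lengths $k_1$ and $k_2$, then $\omega(c)/\omega(c')=k_1k_2/(k_1+k_2)\le k$. The old partner lies on the new loop of $x$, so $c'$ has at most $2k$ preimages of this kind.
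3. If the deletion splits a loop into lengths $k_1$ and $k_2$, then $\omega(c)/\omega(c')=t^2(k_1+k_2)/(k_1k_2)\le2t^2$. There are at most $n$ preimages of this kind.

Since $1+2k^2+2nt^2\le4k^2$, this proves (A.2). Applying it twice shows that any two given points $x,y$ are both free with probability at least $1/(128H^4)$.

Let $\tau=(x\;y)$. If $x$ and $y$ are free in $c$, then $\tau c$ is an involution with one more pair, and $(\sigma\tau)(\tau c)=\sigma c$. Therefore

$$
F(\sigma\tau)\ge\frac{t}{128H^4}\,F(\sigma)
$$

for every $\sigma$ and every transposition $\tau$. Permutations at distance $m$ differ by fewer than $m$ transpositions. Hence, for large $n$,

$$
\epsilon(\mu_3)\le\ln\frac{128H^4}{t}+\kappa\le\ln\frac n\theta+76\ln\ln n+6 .
$$

Finally, $\mu_{R+1}(\sigma)=\sum_c\mu_1(c)\mu_R(c\sigma)$, so $\epsilon(\mu_R)$ is nonincreasing in $R$. This extends the bound to all $R\ge3$. Together with Theorem 4.3, it also bounds $\epsilon(\mu_R)$ by a constant for the finitely many small $n$. Taking the maximum over $n\le b$ completes the proof. □

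## B Proofs for Section 5

*Proof of Proposition 5.1.* Take $n$ large. Let $w(j)$ be the $\nu$-probability of each involution with $j$ pairs, with $w(j)=0$ for $j>n/2$. For $j\le n/2$, the inequalities $n!/(n-2j)!\ge(n/e)^{2j}$ and $2^jj!\le n^j$ give the first of the bounds

$$
n^je^{-n}\le M(n,j)\le\frac{(n^2/2)^j}{j!}\le n^je^{n/2}.
$$

By assumption there is a $j_*$ with $\alpha n\le2j_*\le(1-\alpha)n$ and $w(j_*)M(n,j_*)\ge\alpha/n$. Put $\Gamma=e^{8/\alpha}$ and $z=n/\Gamma$. Choose $j\ge j_*$ to maximize $w(j)z^j$. Then

$$
e^n\Gamma^{-j}\ge w(j)z^j\ge w(j_*)z^{j_*}\ge\frac\alpha n\,e^{-n/2}\,\Gamma^{-j_*}.
$$

Hence $j\le j_*+\alpha n/4$, and so $2j\le(1-\alpha/2)n$. Maximality also gives $w(j+i)\le w(j)z^{-i}$ for all $i\ge0$.

Let $u$ be an odd integer in $[\ln n,\ln n+2]$. Let $\pi'$ have one cycle of length $2j+u\le n$ and fix all other points. Cut this cycle into $u$ cycles of odd lengths, each at least $j/u$, to obtain $\pi$. Then $d(\pi,\pi')=u$. The factorizations described in Lemma 4.2 give

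$$
\mu(\pi)\ge(j/u)^u\,w(j)^2 .
$$

For $\pi'$, sum over the number $i$ of exchanged pairs of fixed points:

$$
\mu(\pi')\le n\sum_{i\ge0}\frac{(n^2/2)^i}{i!}\,w\Big(j+\frac{u-1}{2}+i\Big)^2\le n\,w(j)^2\,z^{-(u-1)}\,e^{\Gamma^2/2}.
$$

Take the logarithm of the ratio of these bounds and divide by $u$. Since $j\ge\alpha n/2$, the result is at least $2\ln n-\ln\ln n-O_\alpha(1)$. □

*Proof of Proposition 5.2.* Label the regions 0 and 1. Let $\pi$ have two cycles, along which the labels read $0^m1^m$ and $0^{2m}1^{2m}$. Concatenate them into one cycle $\pi'$ reading $0^m1^m0^{2m}1^{2m}$. Then $d(\pi,\pi')=2$.

Each cycle of $\pi$ has a reflection which preserves labels. Use these for $c_1$. Then $c_2=c_1\pi$ changes the label of exactly two points on each cycle, so it has two cross-region pairs in total. The factorizations of $\pi$ thus have total weight at least $t^{n-2}\lambda^2$.

The labels of $\pi'$ are the cyclic word $010011$ with each letter repeated $m$ times. No reflection of $\mathbb Z_6$ preserves this word. Such a reflection would fix both the only isolated 0 and the only isolated 1, which are adjacent.

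Consider a reflection $x\mapsto s-x$ of $\mathbb Z_{6m}$. For each $0\le f<m$, it sends the point $mi+f$ of block $i$ into block $\lfloor(s-f)/m\rfloor-i$ modulo 6. This is a reflection of $\mathbb Z_6$, so at least two of these six points change label. Every reflection of $\pi'$ therefore has at least $m$ cross-region pairs.

Each of the $n$ factorizations of $\pi'$ consists of two reflections, so their total weight is at most $nt^{n-1}\lambda^{2m}$. The ratio of the probabilities of $\pi$ and $\pi'$ is at least $\lambda^{-(2m-2)}/\theta\ge\lambda^{-(2m-2)}$. Lemma 3.1(ii) completes the proof. □
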